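# Minimax Dynamic Regret for Projection-free Online Learning with Slowly Varying Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online convex optimization when the decision set is accessible only through linear optimization, the losses change slowly, and the comparator may move. For smooth losses, two separate guarantees are known. Online Frank-Wolfe (OFW) with line search has regret $O(\sqrt{TV})$, where $V$ bounds the function variation. A different method has regret $O(T^{3/4}Q^{1/4})$, where $Q-1$ bounds the path length of the comparators. In this paper, we determine the dimension-free minimax regret, up to absolute constants, as a joint function of $T$, $V$, $Q$, the gradient variation $W$, the smoothness, and the number of oracle calls per round. With one call per round and $V,W,Q\in[1,T]$, it is
$$\Theta\Big(\min\big\{\sqrt{TV},\ T^{3/4}W^{1/4},\ T^{3/4}Q^{1/4},\ T^{2/3}W^{1/3}+T^{3/5}(WQ)^{1/5}\big\}\Big).$$
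The last rate is new. We attain it by pulling OFW toward a moving average of its own decisions, at the cost of one gradient and one linear optimization per round. The lower bound holds for randomized players with full information. In particular, for $V\le\sqrt T$, the $O(\sqrt{TV})$ bound cannot be improved even against a fixed comparator. Finally, for non-smooth losses with subgradient feedback, we show that the minimax regret is $\Theta(\min\{T^{4/5}V^{1/5},T^{3/4}Q^{1/4}\})$.

## 1 Introduction

In online convex optimization, a player chooses decisions $x_1,\dots,x_T$ from a convex set $\mathcal K$, and learns about a convex loss $f_t$ only after choosing $x_t$. Gradient methods stay feasible by projecting onto $\mathcal K$, which often dominates their running time. Online Frank-Wolfe (OFW) (Hazan and Kale, 2012) and its successors call a linear optimization oracle instead. In a changing environment, the standard performance measure is the general dynamic regret (Zinkevich, 2003)
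$$R_T(u_{1:T})=\sum_{t=1}^Tf_t(x_t)-\sum_{t=1}^Tf_t(u_t),\qquad u_1,\dots,u_T\in\mathcal K.$$
A constant sequence gives the static regret, and the sequence of minimizers gives the worst-case dynamic regret. The difficulty of an instance is described by the path length, the function variation and the gradient variation:
$$P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|,\quad V_T=\sum_{t=2}^T\max_{x\in\mathcal K}|f_t(x)-f_{t-1}(x)|,\quad W_T=\sum_{t=2}^T\max_{x\in\mathcal K}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2.$$
All norms are Euclidean. We write $V,W,Q\ge1$ for budgets with $V_T\le V$, $W_T\le W$ and $P_T+1\le Q$.

With projections, one can benefit from slow losses and slow comparators together (Zhao et al., 2020). Existing projection-free methods benefit from only one of the two. Wan et al. (2023) prove that OFW with line search has regret $O(\sqrt{TV})$ for smooth losses, which also implies $O(T^{3/4}W^{1/4})$, but these bounds ignore the comparator. Wang et al. (2024) obtain $O(T^{3/4}Q^{1/4})$, which ignores the variation of the losses. Wan et al. (2023) close with two questions: whether additional assumptions can improve the latter bound, and whether their own results survive without smoothness.

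In this paper, we answer both questions for slowly varying losses by finding the minimax regret. For smooth losses, one oracle call per round, and $V,W,Q\le T$, it is
$$\Theta\Big(\min\big\{\sqrt{TV},\ T^{3/4}W^{1/4},\ T^{3/4}Q^{1/4},\ T^{2/3}W^{1/3}+T^{3/5}(WQ)^{1/5}\big\}\Big).\tag{1}$$
The two measures of variation therefore behave differently. Under function variation, the better of the two known bounds is optimal. Under gradient variation, both can be improved by a polynomial factor. For example, when $W=O(1)$ and $Q\le T^{1/3}$, the regret drops from $T^{3/4}$ to $T^{2/3}$. Theorem 3 gives the corresponding formula for any number of oracle calls per round.

Our algorithm runs OFW with line search on $f_t(x)+\frac\lambda2\|x-c_t\|^2$, where the *anchor* $c_t$ is a moving average of past iterates. The quadratic makes the tracking error second order in the change of the gradients. Its bias telescopes against any comparator sequence, and the telescoping leaves a negative term that pays for the motion of the anchor.

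For the lower bound, we hide a chain of extreme points that the oracle uncovers one at a time. The losses reward the most recently uncovered points through a slowly moving ramp. A fixed quadratic prevents the player from concentrating on those points.

**Table 1.** Dimension-free regret with one linear optimization per round. The middle column lists upper bounds that follow from earlier work.

| Setting | Earlier upper bound | This paper |
|---|---|---|
| smooth, static, budget $V$ | $\min\{\sqrt{TV},T^{3/4}\}$ | matching lower bound |
| smooth, static, budget $W$ | $T^{3/4}$ | $\Theta(\min\{T^{2/3}W^{1/3},T^{3/4}\})$ |
| smooth, budgets $V,W,Q$ | first three terms of (1) | (1) |
| non-smooth, budgets $V,Q$ | $\min\{T^{4/5}V^{1/5},T^{3/4}Q^{1/4}\}$ | matching lower bound |

## 2 Related Work

We review bounds with and without projections, and then identify the ideas that we borrow.

### 2.1 Dynamic Regret of Projection-based Algorithms

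For Lipschitz losses, the optimal general dynamic regret is $\Theta(\sqrt{TQ})$ (Zhang et al., 2018). Restarting gradient descent gives $O(T^{2/3}V^{1/3})$ against the minimizers (Besbes et al., 2015). For smooth losses, Chiang et al. (2012) introduce $W_T$ and prove a static regret bound of $O(\sqrt W)$. Zhao et al. (2020, 2024) extend it to $O(\sqrt{(W+Q)Q})$. When consecutive losses differ by at most $\delta$, Kamijima et al. (2026) use acceleration to reach an asymptotic error of $O(\delta^{2/3})$ per round.

### 2.2 Dynamic Regret of Projection-free Algorithms

OFW has static regret $O(T^{3/4})$ (Hazan and Kale, 2012), so the restarting scheme of Besbes et al. (2015) gives $O(T^{4/5}V^{1/5})$ against the minimizers. Kalhan et al. (2021) and Zhou et al. (2023) bound the dynamic regret of OFW using both $V_T$ and the variation of the gradients along the trajectory. Wan et al. (2023) remove the second quantity and obtain $O(\sqrt{TV})$. The $O(T^{3/4}Q^{1/4})$ bound of Wang et al. (2024) uses $O(\log T)$ parallel learners. Hazan and Minasyan (2020) obtain static regret of order $T^{2/3}$ for smooth losses, with a factor polynomial in the dimension.

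Recent work shows that $T^{3/4}$ is the optimal dimension-free static rate. Sinha (2026) proves this for deterministic players. Weibel et al. (2026) prove $\Omega(T^{3/4}m^{-1/4})$ for randomized players with $m$ calls per round, and match it for $m\le T$. Aggarwal (2026) also studies the trade-off between oracle calls and regret.

### 2.3 Discussions

Our upper bound starts from an observation of Wan et al. (2023): line search competes with every fixed step size even while the losses drift. Proximal terms with an averaged center are familiar in offline optimization (Eckstein and Bertsekas, 1992; Zhang and Luo, 2020). Cancelling movement against a negative term is standard in gradient-variation analyses (Chiang et al., 2012).

Our hard set modifies that of Weibel et al. (2026), whose extreme points combine a common walk with private coordinates. We also follow their use of small balls and of a random rotation, the latter going back to Woodworth and Srebro (2016) and Carmon et al. (2020). Penalizing sparse combinations by a quadratic is the classical offline argument (Jaggi, 2013; Lan, 2013). The new ingredients are a walk with limited memory, which accommodates moving comparators, and the combination of a ramp with the quadratic, which makes both variations small.

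## 3 Main Results

We first recall the property of line search that we need, and then present our algorithm and the matching lower bound. The non-smooth case comes last.

### 3.1 Revisiting Frank-Wolfe with Line Search

The player is given one point of $\mathcal K$. Otherwise, it accesses $\mathcal K$ only through an oracle that maps $q$ to a point of $\arg\min_{x\in\mathcal K}\langle q,x\rangle$. In round $t$, it plays $x_t\in\mathcal K$, receives feedback on $f_t$, and makes at most $m\ge1$ oracle calls.

**Assumption 1.** $\mathcal K$ is compact and convex, with diameter at most $D$.

**Assumption 2.** Each $f_t$ is convex, and its subgradients on $\mathcal K$ have norm at most $G$.

**Assumption 3.** Each $f_t$ is $\alpha$-smooth: $f_t(y)\le f_t(x)+\langle\nabla f_t(x),y-x\rangle+\frac\alpha2\|y-x\|^2$ for $x,y\in\mathcal K$.

Let $F$ be convex and $\beta$-smooth. A Frank-Wolfe (FW) iteration at $z\in\mathcal K$ computes
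$$v\in\arg\min_{x\in\mathcal K}\langle\nabla F(z),x\rangle,\qquad \xi(z)=\langle\nabla F(z),z-v\rangle,\qquad z^+=z+\sigma_z(v-z),\tag{2}$$
where $\sigma_z$ minimizes $-\sigma\xi(z)+\frac{\beta\sigma^2}2\|v-z\|^2$ over $\sigma\in[0,1]$. We call $\xi(z)$ the *gap*. The following standard facts are immediate from convexity, smoothness and the choice of $\sigma_z$.

**Lemma 1.** *We have $F(z)-\min_{\mathcal K}F\le\xi(z)$. Moreover, for every $\sigma\in[0,1]$,*
$$F(z^+)\le F(z)-\sigma\xi(z)+\frac{\beta D^2\sigma^2}{2}.$$

Wan et al. (2023) replace the gap in the second inequality by the suboptimality. We keep the gap, because it gives a first-order inequality against every comparator.

### 3.2 Anchored Online Frank-Wolfe

> **Algorithm 1** Anchored Online Frank-Wolfe
>
> **Input:** $\lambda\ge0$, $\theta\in(0,1/8]$, and $x_1\in\mathcal K$. Set $c_1=x_1$.
>
> **For** $t=1,\dots,T$:
> 1. Play $x_t$, and define $F_t(x)=f_t(x)+\frac\lambda2\|x-c_t\|^2$.
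> 2. Starting from $z_t^0=x_t$, apply $m$ iterations of (2) to $F_t$ with $\beta=\alpha+\lambda$. Call the results $z_t^1,\dots,z_t^m$.
> 3. Let $z_t$ be a point of smallest gap among $z_t^0,\dots,z_t^{m-1}$, and let $\xi_t$ be its gap.
> 4. Set $x_{t+1}=z_t^m$ and $c_{t+1}=(1-\theta)c_t+\theta z_t$.

The algorithm uses $m$ gradients and $m$ oracle calls per round. For $m=1$, we have $z_t=x_t$, and the only feedback needed is $\nabla f_t(x_t)$. For $\lambda=0$, it reduces to the algorithms of Wan et al. (2023).

Define
$$h_t=F_t(x_t)-\min_{\mathcal K}F_t,\qquad S=\sum_{t=1}^T\|z_t-c_t\|^2,\qquad \mathcal E_k=\min\Big\{2V_T,\ D\sqrt{TW_T},\ \frac{4kW_T}{\lambda}\Big\},$$
where the last entry of $\mathcal E_k$ is omitted if $\lambda=0$. We first bound the error in tracking the regularized losses.

**Lemma 2.** *Under Assumptions 1–3, for every real $k\ge1$, Algorithm 1 satisfies*
$$\sum_{t=1}^T(h_t+\xi_t)\le6kGD+\frac{3(\alpha+\lambda)D^2T}{mk}+6k\mathcal E_k+24k^2\theta^2\lambda S.$$

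The last term is the cost of moving the anchor. It cancels when we return to the original losses.

**Theorem 1.** *Under Assumptions 1–3, for every $k\in[1,1/(8\theta)]$ and all $u_1,\dots,u_T\in\mathcal K$, Algorithm 1 satisfies*
$$R_T(u_{1:T})\le6kGD+\frac{3(\alpha+\lambda)D^2T}{mk}+6k\mathcal E_k+\frac{\lambda D(D+2P_T)}{2\theta}.$$

**Remark.** The parameter $k$ appears only in the analysis. For example, let $\alpha>0$, $m=1$, $\lambda=\alpha$ and $\theta=1/(8\sqrt T)$. Take $k=\min\{\sqrt T,\sqrt{T/V_T}\}$ or $k=\min\{\sqrt T,(T/W_T)^{1/3}\}$, and use the trivial bound $GDT$ if this value is below one. The static regret is then
$$O\Big(\sqrt T+\min\big\{\sqrt{TV_T},\ T^{2/3}W_T^{1/3}\big\}\Big),$$
without knowledge of either variation.

### 3.3 A Matching Lower Bound

From now on, we normalize $D=G=1$ and take $\alpha\in[0,1]$, $V,W\ge1$ and $Q\in[1,T]$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

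An *instance* consists of a set, an initial point, an oracle, losses and comparators, all fixed before play. It must satisfy Assumptions 1–3 and the three budgets. A *player* may be randomized, knows all parameters, and sees the entire function $f_t$ after choosing $x_t$. Its decisions must be feasible almost surely. We define
$$\mathcal R=\sup_{\text{dimension}}\ \inf_{\text{player}}\ \sup_{\text{instance}}\ \mathbb E\,R_T(u_{1:T}).$$
We also set
$$\Phi(Q)=\max\Big\{\sqrt{TQ},\ \Big(\frac{T^3Q}{m}\Big)^{1/4}\Big\},\quad \rho_k=\min\Big\{1,\ \frac{kQ}T+\frac1{mk}\Big\},\quad B(k)=k\min\big\{V,\sqrt{TW\rho_k}\big\}.$$

**Theorem 2.** *For every integer $k\in[1,T]$,*
$$\mathcal R\gtrsim\min\Big\{\Phi(Q),\ B(k),\ \frac{\alpha T}{mk}\Big\}.$$
*For $k=1$, the third entry can be omitted. The hard instances have dimension polynomial in $mT$, and each loss is a known fixed quadratic plus a linear function.*

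The rate $\Phi(Q)$ does not require slow variation. The next lemma is essentially known: see Wang et al. (2024) for the dependence on $Q$, and Weibel et al. (2026) for the dependence on $m$. We prove it for our protocol in Appendix A.

**Lemma 3.** *Under Assumptions 1 and 2, there is a deterministic player that uses one subgradient at $x_t$ and $m$ oracle calls per round, and satisfies $R_T(u_{1:T})\lesssim\Phi(Q)$ whenever $P_T+1\le Q$.*

Together, these results give our main theorem.

**Theorem 3.** *Let $A=\alpha T/m$ and $\bar V=\min\{V,\sqrt{TW}\}$. Then*
$$\mathcal R\asymp\min\left\{\Phi(Q),\ \ \bar V+\sqrt{A\bar V},\ \ \sqrt{W\Big(Q+\frac Tm\Big)}+\Big(\frac{ATW}{m}\Big)^{1/3}+\big(A^3WQ\big)^{1/5}\right\}.$$
*Algorithm 1 attains the second and third entries.*

**Remark.** Setting $\alpha=m=1$ and $V,W\le T$ gives (1). The new rate improves on both $T^{3/4}W^{1/4}$ and $T^{3/4}Q^{1/4}$ when $W\ll T^{1/4}Q^{3/4}$ and $Q\ll T^{3/4}W^{1/4}$. For linear losses and $m=1$, the minimax regret is $\Theta(\min\{V,\sqrt{TW},T^{3/4}Q^{1/4}\})$. If $V$ is unrestricted and $W\le T$, recovering the $O(\sqrt W)$ static regret of projection-based methods requires $\Omega(T)$ calls per round, even for linear losses.

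**Remark.** The tuning in Theorem 3 uses the budgets. For $\alpha=1$, the usual ensemble removes this requirement. Run Algorithm 1 with $m=1$ for dyadic values of $1/(8\theta)\in[1,2T]$, and for $\lambda=0$ and dyadic $\lambda\in[1/T,T^2]$. Also run the player of Lemma 3 for dyadic $Q$ and for $Q=T$. Combining these $O(\log^2T)$ learners by Hedge (Freund and Schapire, 1997) attains (1) for all budgets simultaneously, up to an additive $O(\sqrt{T\log\log T})$.

### 3.4 Non-smooth Functions

We now drop Assumption 3 and the budget $W$. The feedback consists of $f_t(x_t)$ and one subgradient at $x_t$. Let $\mathcal R_{\rm ns}$ be the resulting minimax regret.

**Theorem 4.** *For $V,Q\in[1,T]$,*
$$\mathcal R_{\rm ns}\asymp\min\Big\{\Phi(Q),\ T^{2/3}V^{1/3}+\big(T^4V/m\big)^{1/5}\Big\}.$$

**Remark.** Under this feedback, the $O(\sqrt{TV})$ bound does not extend to non-smooth losses. With one call per round, even the projection-based rate $T^{2/3}V^{1/3}$ is unattainable.

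## 4 Theoretical Analysis

We prove Lemma 2 and Theorems 1–3 here. Lemma 3 and Theorem 4 are proved in the appendix.

### 4.1 Proof of Lemma 2

Let $p_t$ minimize $F_t$ over $\mathcal K$. Put $h_t^+=F_t(x_{t+1})-F_t(p_t)\ge0$ and $C=(\alpha+\lambda)D^2$. Applying Lemma 1 with $\sigma=1/(mk)$ to each of the $m$ iterations gives
$$\xi_t\le k(h_t-h_t^+)+\frac{C}{2mk}.\tag{3}$$
Taking $\sigma=0$ shows that the iterations do not increase $F_t$. Hence
$$h_t^+\le F_t(z_t)-F_t(p_t)\le\xi_t.\tag{4}$$

Next, we bound the effect of changing the objective. Since $F_t(p_t)\le F_t(p_{t+1})$,
$$h_{t+1}-h_t^+\le(F_{t+1}-F_t)(x_{t+1})-(F_{t+1}-F_t)(p_{t+1})=a_t+b_t,$$
where
$$a_t=(f_{t+1}-f_t)(x_{t+1})-(f_{t+1}-f_t)(p_{t+1}),\qquad b_t=\lambda\langle c_t-c_{t+1},x_{t+1}-p_{t+1}\rangle.$$
Let $r_t=\|x_{t+1}-p_{t+1}\|$. Strong convexity gives $\lambda r_t^2\le2h_{t+1}$. By Young's inequality,
$$b_t\le\lambda\theta\|z_t-c_t\|r_t\le\frac{h_{t+1}}{8k}+4k\theta^2\lambda\|z_t-c_t\|^2.$$
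Let $\gamma_t=\max_{x\in\mathcal K}\|\nabla f_{t+1}(x)-\nabla f_t(x)\|$. We have three bounds on $a_t$, the last one for $\lambda>0$:
$$a_t\le2\max_{x\in\mathcal K}|f_{t+1}(x)-f_t(x)|,\qquad a_t\le D\gamma_t,\qquad a_t\le\gamma_tr_t\le\frac{h_{t+1}}{8k}+\frac{4k\gamma_t^2}{\lambda}.$$
Write $H=\sum_th_t$, $\Xi=\sum_t\xi_t$ and $E=\mathcal E_k+4k\theta^2\lambda S$. Summing over $t$ and using $\sum_t\gamma_t\le\sqrt{TW_T}$, we obtain
$$\sum_{t=1}^{T-1}(h_{t+1}-h_t^+)\le\frac H{4k}+E.\tag{5}$$

Set $Z=k(h_1+E)+CT/(2mk)$. Summing (3) and using (5) gives
$$\Xi\le Z+\frac H4.$$
Combining (4) and (5) gives
$$H\le h_1+\Xi+\frac H4+E\le Z+\Xi+\frac H4.$$
These two inequalities imply $H\le4Z$ and $\Xi\le2Z$. Finally, $c_1=x_1$ implies $h_1\le f_1(x_1)-\min_{\mathcal K}f_1\le GD$. Substituting into $H+\Xi\le6Z$ proves the lemma. ∎

### 4.2 Proof of Theorem 1

By strong convexity of $F_t$ and the definition of the gap,
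$$F_t(u_t)\ge F_t(z_t)-\xi_t+\frac\lambda2\|u_t-z_t\|^2.$$
Also, $F_t(z_t)\ge F_t(x_t)-h_t\ge f_t(x_t)-h_t$. Therefore,
$$f_t(x_t)-f_t(u_t)\le h_t+\xi_t+\frac\lambda2\big(\|u_t-c_t\|^2-\|u_t-z_t\|^2\big).\tag{6}$$
The update of the anchor gives the identity
$$\|u_t-c_t\|^2-\|u_t-z_t\|^2=\frac{\|u_t-c_t\|^2-\|u_t-c_{t+1}\|^2}{\theta}-(1-\theta)\|z_t-c_t\|^2.$$
All anchors lie in $\mathcal K$, so
$$\sum_{t=1}^T\big(\|u_t-c_t\|^2-\|u_t-c_{t+1}\|^2\big)\le D^2+2DP_T.$$
Summing (6), we get
$$R_T(u_{1:T})\le\sum_{t=1}^T(h_t+\xi_t)+\frac{\lambda D(D+2P_T)}{2\theta}-\frac{(1-\theta)\lambda S}{2}.$$
Now apply Lemma 2. Since $k\theta\le1/8$, we have $24k^2\theta^2\le3/8\le(1-\theta)/2$. The terms involving $S$ thus have a nonpositive sum, which proves the theorem. ∎

### 4.3 Proof of Theorem 2

We construct a random instance of diameter at most $5$ and rescale it at the end.

**Step 1: the atoms.** Define
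$$\mu=3m,\quad\kappa=mk,\quad N=\Big\lceil\frac T{\lfloor Q\rfloor}\Big\rceil,\quad n=\mu\max\{N,k\},\quad\omega=\max\{\kappa,\lceil\sqrt n\rceil\}.$$
Then $T/Q\le N\le3T/Q$, $3\kappa\le n$ and $\kappa\le\omega\le n$. Put $\ell_t=2\omega+\mu t$ and $L=\ell_T+4\kappa$.

We work in $\mathbb R^d\times\mathbb R^d$, and write $x^{(1)}$ for the first component of $x$. Draw independent, uniformly random orthonormal families $e_1,\dots,e_L$ in the first factor and $s_1,\dots,s_L$ in the second. We say that $e_j$ and $s_j$ have *level* $j$. The *atoms* are the origin, which has level $0$, and the points
$$a_{i,j}=e_j+\frac1{\sqrt n}\sum_{l=i}^js_l,\qquad1\le i\le j\le L,\quad j-i<7n,$$
where $a_{i,j}$ has level $j$. Atoms have squared norm at most $8$ and nonnegative inner products. Their pairwise distances are therefore at most $4$.

**Step 2: the losses.** For an integer $w\ge1$, define a bump and a ramp on $\mathbb Z$ by
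$$\psi_w(i)=\frac{\max\{w-|i+w-1|,0\}}{w^2},\qquad\Psi_w(i)=\sum_{j\le i}\psi_w(j).$$
The ramp is nondecreasing. It equals $0$ for $i\le1-2w$ and $1$ for $i\ge0$. Moreover,
$$0\le\psi_w\le\frac1w,\qquad\sum_i\psi_w(i)^2\le\frac1w,\qquad\sum_i\big(\psi_w(i)-\psi_w(i-1)\big)^2=\frac2{w^3}.\tag{7}$$
For $2\omega\le\ell\le L$, let
$$g(\ell)=\sum_{i=1}^L\Big[\big(\Psi_\omega(i-\ell)-\Psi_\kappa(i-\ell)\big)e_i-\sqrt n\,\psi_\omega(i-\ell)s_i\Big].$$
This vector involves only levels in $(\ell-2\omega,\ell]$, and its norm does not depend on $\ell$. Direct summation gives
$$\langle g(\ell),a_{i,j}\rangle=\Psi_\omega(i-1-\ell)-\Psi_\kappa(j-\ell).\tag{8}$$
Set $g_t=g(\ell_t)$. The unscaled losses are
$$\phi_t(x)=\langle g_t,x\rangle+\chi\|x^{(1)}\|^2,\qquad\chi=\begin{cases}0,&k=1,\\ \kappa,&k\ge2.\end{cases}$$

We estimate the loss vectors using (7).

- If $\kappa^2\ge n$, then $\omega=\kappa$ and the $e_i$ terms vanish. Hence $\|g(\ell)\|^2\le n/\kappa$ and $\|g(\ell+1)-g(\ell)\|^2=2n/\kappa^3$.
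- If $\kappa^2<n$, then $\omega=\lceil\sqrt n\rceil$. Hence $\|g(\ell)\|^2\le2\omega+n/\omega\le5\sqrt n$ and $\|g(\ell+1)-g(\ell)\|^2\le1/\omega+1/\kappa+2n/\omega^3\le4/\kappa$.

In both cases,
$$\|g(\ell)\|^2\le5\min\{\sqrt n,n/\kappa\},\qquad\|g(\ell+1)-g(\ell)\|^2\le\frac{4\min\{\kappa,n/\kappa\}}{\kappa^2}.$$
Since $n/\kappa=3\max\{N/k,1\}$, we have $\min\{\sqrt n,n/\kappa\}\lesssim\min\{\sqrt{mN},N\}$ and $\min\{\kappa,n/\kappa\}\lesssim1/\rho_k$. Consecutive rounds differ by $\mu=3\kappa/k$ levels, so
$$\|g_t\|\lesssim\frac T{\Phi(Q)},\qquad\|g_{t+1}-g_t\|^2\lesssim\frac1{k^2\rho_k}.\tag{9}$$

**Step 3: the set and its oracle.** Let
$$\Lambda=1+\|g_1\|+8\kappa,\qquad r=\frac1{56kNL\Lambda},\qquad\tau=\frac r{5L}.$$
Around each atom of level $j$, place a ball of radius $r_j=r(1-j/L)$. Let $\mathcal K$ be the convex hull of these balls, with the origin as its initial point. It has diameter at most $5$ and lies in the ball of radius $4$. On that ball, every $\phi_t$ is $\Lambda$-Lipschitz.

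For $q\ne0$, the oracle assigns the score $\langle q,a\rangle-r_j\|q\|$ to each atom $a$ of level $j$. It selects an atom of least score, breaks ties in a fixed order, and returns $a-r_jq/\|q\|$. For $q=0$, it returns the origin. This is an exact linear optimization oracle for $\mathcal K$.

When $\ell$ increases by $\mu$, each ramp in (8) decreases by at most $\mu/\kappa=3/k$. Accounting for the balls, we obtain
$$\max_{x\in\mathcal K}|\phi_{t+1}(x)-\phi_t(x)|\le\frac3k+2r\Lambda\le\frac4k.\tag{10}$$

Call a vector $q$ *$\ell$-blind* if its projection onto $\operatorname{span}\{e_j,s_j:j>\ell\}$ has norm at most $\tau\|q\|$. Blind vectors have two properties.

**(a)** *On an $\ell$-blind query, the oracle selects an atom of level at most $\ell+1$.*

Let $q\ne0$ and $j\ge\ell+2$. The atoms $a_{i,j}$ and $a_{\min\{i,\ell+1\},\ell+1}$ agree on all levels up to $\ell$. Their inner products with $q$ therefore differ by at most $4\tau\|q\|$. The radius around the second atom is larger by at least $r/L>4\tau$, so its score is strictly smaller.

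**(b)** *If $x\in\mathcal K$ is $\ell$-blind, some convex combination $\hat x$ of atoms of level at most $\ell$ satisfies $\Lambda\|x-\hat x\|\le1/(8kN)$.*

The point $x$ is within distance $r$ of a convex combination $\bar x$ of atoms. For $j>\ell$, the total weight on level $j$ is $\langle\bar x,e_j\rangle\le4\tau+r\le2r$. Move all these weights to the origin to obtain $\hat x$. Then $\|x-\hat x\|\le r+6Lr\le7Lr$, as required.

**Step 4: the player advances one level per call.** Consider an auxiliary run in which the $i$-th call after round $t$ is answered using only atoms of level at most $\ell_t+i$. Extend the player arbitrarily to histories on which it is undefined.

Assign to that call the *frontier* $\ell_t+i-1$. Assign to $x_t$ the frontier $\ell_{t-1}+m=\ell_t-2m$. By induction, a query or decision with frontier $\ell$ is a function of the player's random seed and of $\{e_j,s_j:j\le\ell\}$. This remains true under full information, because $\phi_t$ is determined by the levels up to $\ell_t$.

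Conditioned on these variables, each remaining $e_j$ or $s_j$ is uniform on the unit sphere of a subspace of dimension at least $d-L$. By Markov's inequality, the query or decision fails to be $\ell$-blind with probability at most $2L/((d-L)\tau^2)$. There are at most $(m+1)T$ such vectors. For a suitable $d$ polynomial in $mT$, all of them are thus blind at their frontiers with probability at least $1-1/(100\Lambda)$.

On this event, (a) and induction show that the true run coincides with the auxiliary run.

**Step 5: the regret.** Work on the event of Step 4, and apply (b) to $x_t$. Let $\pi_j$ be the weight of $\hat x_t$ on level $j$. By (8),
$$\phi_t(\hat x_t)\ge\sum_{j=1}^{\ell_t-2m}\big(\chi\pi_j^2-\Psi_\kappa(j-\ell_t)\pi_j\big).$$
If $k=1$, all the ramp values in this sum vanish. If $k\ge2$, fewer than $2\kappa$ of them are nonzero, and each corresponding summand is at least $\kappa\pi_j^2-\pi_j\ge-1/(4\kappa)$. In either case,
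$$\phi_t(x_t)\ge\phi_t(\hat x_t)-\frac18\ge-\frac58.\tag{11}$$

To define the comparators, split the rounds into at most $\lfloor Q\rfloor$ segments of length at most $N$. For a segment $[t_1,t_2]$, set
$$t^-=\max\{1,t_1-N\},\qquad t^+=\min\{T,t_2+N\},\qquad i=\ell_{t^-}-2\omega+2.$$
Throughout the segment, use the comparator
$$u=\frac1{4\kappa}\sum_{j=\ell_{t^+}}^{\ell_{t^+}+4\kappa-1}a_{i,j}.$$
These are valid atoms, since $j-i\le3\mu N+2\omega+4\kappa<7n$. By (8),
$$\langle g_t,u\rangle=-1\ \text{ for }t\in[t^-,t^+],\qquad\langle g_t,u\rangle\le0\ \text{ for all }t.\tag{12}$$
Also, $\chi\|u^{(1)}\|^2\le1/4$, so $\phi_t(u)\le-3/4$ on the segment. Together with (11), this gives regret at least $T/8$.

Outside the event of Step 4, the regret is at least $-5\Lambda T$. The expected regret is therefore at least $0.99\,T/8-T/20\ge T/16$. Consequently, some fixed choice of the two orthonormal families gives expected regret at least $T/16$ over the player's randomness.

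**Step 6: rescaling.** Use the set $\mathcal K/5$ and the losses $f_t(x)=\varepsilon\phi_t(5x)$. The diameter is at most $1$, and the comparators satisfy $P_T\le Q-1$. The losses are $50\chi\varepsilon$-smooth. By (9) and (10),
$$\|\nabla f_t\|\lesssim\varepsilon\Big(\frac T{\Phi(Q)}+\chi\Big),\qquad V_T\le\frac{4\varepsilon T}k,\qquad W_T\lesssim\frac{\varepsilon^2T}{k^2\rho_k}.$$
Since $\alpha\le1$, all requirements hold if
$$\varepsilon T=c\min\Big\{\Phi(Q),\ B(k),\ \frac{\alpha T}{mk}\Big\}$$
for a small absolute constant $c>0$. When $k=1$, we have $\chi=0$, and the third entry is unnecessary. The expected regret is at least $\varepsilon T/16$. ∎

### 4.4 Proof of Theorem 3

Let $U=\min_{k\in\mathbb N}\{A/k+B(k)\}$. We first show that $\mathcal R\asymp\min\{\Phi(Q),U\}$. Note that $B(k)\ge k$, because $V,W\ge1$ and $T\rho_k\ge1$.

For the upper bound, fix $k$ and set $\theta=1/(8k)$. With $\lambda=0$, Theorem 1 gives regret $O(A/k+k\bar V)$. This is $O(A/k+B(k))$ if $B(k)=kV$ or $\rho_k=1$.

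Otherwise, $T\rho_k=kQ+T/(mk)$ and $B(k)=k\sqrt{TW\rho_k}$. Theorem 1 then gives
$$R_T(u_{1:T})\le6k+\frac{3A}k+8\lambda T\rho_k+\frac{24k^2W}{\lambda}.$$
Taking $\lambda=k\sqrt{W/(T\rho_k)}$ again gives $O(A/k+B(k))$. Together with Lemma 3, this proves $\mathcal R\lesssim\min\{\Phi(Q),U\}$.

For the lower bound, let $k$ be the largest integer with $A/k\ge B(k)$, or let $k=1$ if there is none. Then $k\le T$, and Theorem 2 gives $\mathcal R\gtrsim\min\{\Phi(Q),B(k)\}$. By the choice of $k$ and the inequality $\rho_{k+1}\le2\rho_k$,
$$U\le\frac A{k+1}+B(k+1)\le2B(k+1)\le6B(k).$$

It remains to evaluate $U$. We have
$$B(k)\asymp\min\Big\{k\bar V,\ k^{1/2}\sqrt{TW/m}+k^{3/2}\sqrt{WQ}\Big\}.$$
For $b>0$ and $s\in\{1/2,1,3/2\}$,
$$\min_{k\in\mathbb N}\Big\{\frac Ak+bk^s\Big\}\asymp b+A^{s/(1+s)}b^{1/(1+s)}.$$
When two increasing terms are added to $A/k$, the minimum is within a factor of two of the sum of the separate minima. To see this, use the smaller of the two minimizers. Applying these facts to the two entries of $B(k)$ gives the stated formula. ∎

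## 5 Conclusion and Future Work

We have determined how function variation, gradient variation and comparator movement jointly govern the regret of projection-free online learning. Under function variation, OFW with line search is optimal against every class of comparators until the worst-case rate takes over. Under gradient variation, a moving anchor gives better rates, and these are optimal for every oracle budget. We have also found the minimax rate under function variation for non-smooth losses with subgradient feedback.

Three questions remain. First, our lower bounds use a dimension polynomial in $mT$, and we do not know the joint rate in low dimension. Second, adapting to all path lengths currently takes $O(\log^2T)$ learners, and a single learner would be preferable. Third, Algorithm 1 uses $m$ gradients when it makes $m$ oracle calls. Our results do not determine the rate for smooth losses with one gradient and many calls per round.

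## References

- V. Aggarwal. Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.
- O. Besbes, Y. Gur, and A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 2015.
- Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin, and S. Zhu. Online optimization with gradual variations. *COLT*, 2012.
- J. Eckstein and D. Bertsekas. On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Mathematical Programming*, 1992.
- Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.
- E. Hazan and S. Kale. Projection-free online learning. *ICML*, 2012.
- E. Hazan and E. Minasyan. Faster projection-free online learning. *COLT*, 2020.
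- M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. *ICML*, 2013.
- D. Kalhan et al. Dynamic online learning via Frank-Wolfe algorithm. *IEEE Transactions on Signal Processing*, 2021.
- T. Kamijima, N. Marumo, and A. Takeda. Accelerated proximal gradient method for non-strongly convex time-varying optimization. arXiv:2610.11425, 2026.
- G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. Preprint, 2013.
- M. Sinha. Lower bounds for linear-oracle online learning. arXiv:2609.38375, 2026.
- Y. Wan, L. Zhang, and M. Song. Improved dynamic regret for online Frank-Wolfe. *COLT*, 2023.
- Y. Wang et al. Non-stationary projection-free online learning with dynamic and adaptive regret guarantees. *AAAI*, 2024.
- J. Weibel, P. Gaillard, W. Koolen, and A. Taylor. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845, 2026.
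- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- J. Zhang and Z.-Q. Luo. A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization. *SIAM Journal on Optimization*, 2020.
- L. Zhang, S. Lu, and Z.-H. Zhou. Adaptive online learning in dynamic environments. *NeurIPS*, 2018.
- P. Zhao, Y.-J. Zhang, L. Zhang, and Z.-H. Zhou. Dynamic regret of convex and smooth functions. *NeurIPS*, 2020.
- P. Zhao, Y.-J. Zhang, L. Zhang, and Z.-H. Zhou. Adaptivity and non-stationarity: Problem-dependent dynamic regret for online convex optimization. *JMLR*, 2024.
- H. Zhou, Z. Xu, and V. Tzoumas. Efficient online learning with memory via Frank-Wolfe optimization. arXiv:2301.00497, 2023.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix A. Proof of Lemma 3

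We first recall the standard bound on the smallest FW gap (Jaggi, 2013). Let $F$ be convex and $\lambda$-smooth on a set of diameter at most one, and suppose that its initial suboptimality is at most $\lambda$. By Lemma 1 with $\sigma=2/(i+2)$ and induction, the suboptimality after $i$ iterations is at most $2\lambda/(i+2)$. Now sum Lemma 1 with $\sigma=1/M$ over iterations $\lfloor M/2\rfloor,\dots,M-1$. This shows that $M\ge1$ oracle calls find a point with gap at most $9\lambda/M$.

Set $b=\lceil\sqrt{T/(mQ)}\rceil$ and $\lambda=\sqrt{2T/(bQ)}$. Then $bQ\le2T$, $\lambda\ge1$ and $T/(mb)\le bQ$. Split the rounds into $J=\lceil T/b\rceil$ blocks of length $b$, the last possibly shorter. Note that $bJ\le2T$.

Let $y_1=y_2$ be the initial point, and play $y_j$ throughout block $j$. Let $\bar g_j$ be the sum of the subgradients observed in that block, divided by $b$. During block $j+1$, spend the $mb$ available calls on FW iterations for
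$$y\mapsto\langle\bar g_j,y\rangle+\frac\lambda2\|y-y_j\|^2,$$
starting from $y_j$. The initial suboptimality is at most $1\le\lambda$. We therefore obtain a point $y_{j+2}$ with gap at most $9\lambda/(mb)$. The points $y_{J+1}$ and $y_{J+2}$ are defined in the same way, for the analysis only.

For every $u\in\mathcal K$, the gap bound gives $\langle\bar g_j+\lambda(y_{j+2}-y_j),y_{j+2}-u\rangle\le9\lambda/(mb)$. By Young's inequality and $\|\bar g_j\|\le1$,
$$\langle\bar g_j,y_j-u\rangle\le\frac\lambda2\big(\|y_j-u\|^2-\|y_{j+2}-u\|^2\big)+\frac1{2\lambda}+\frac{9\lambda}{mb}.$$
In each block, take $u$ to be the comparator of its first round. This replacement changes the regret by at most $bP_T$. Multiply by $b$ and sum separately over odd and even blocks to obtain
$$R_T(u_{1:T})\le2\lambda bQ+\frac T\lambda+\frac{18\lambda T}{mb}+bP_T\le21\lambda bQ+\frac T\lambda\lesssim\sqrt{TbQ}\lesssim\Phi(Q).\qquad∎$$

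## Appendix B. Proof of Theorem 4

Let $Q_V=\min\{(V^2T)^{1/3},(V^4Tm)^{1/5}\}\in[1,T]$. It satisfies
$$\Phi(Q_V)=\frac{VT}{Q_V}=\max\big\{T^{2/3}V^{1/3},\ (T^4V/m)^{1/5}\big\}.$$
It suffices to prove $\mathcal R_{\rm ns}\asymp\Phi(Q')$, where $Q'=\min\{Q,Q_V\}$.

**Upper bound.** Lemma 3 gives $O(\Phi(Q))$. For the other bound, split the rounds into at most $\lfloor Q_V\rfloor$ segments of length at most $3T/Q_V$. In each segment, use a minimizer of its first loss as the comparator. This sequence has path length at most $Q_V-1$, and its loss exceeds $\sum_t\min_{\mathcal K}f_t$ by at most $6VT/Q_V$. Lemma 3 with budget $Q_V$ therefore gives regret $O(\Phi(Q_V))$ against every comparator sequence.

**Lower bound.** Use the construction of Section 4.3 with $k=1$ and budget $Q'$, but replace the losses by
$$\phi_t(x)=\max_{1\le t'\le T}\Big\{\langle g_{t'},x\rangle-\frac{|t'-t|}N\Big\}.$$
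The returned subgradient is that of the first maximizing piece. These losses are $\|g_1\|$-Lipschitz, and consecutive losses differ by at most $1/N$ everywhere.

Suppose that $x_t\in\mathcal K$ is $(\ell_t-2m)$-blind, and let $\hat x_t$ be the point given by (b). For $j\le\ell_t-2m$ and $t'\ge t$, equation (8) reduces to
$$\langle g_{t'},a_{i,j}\rangle=\Psi_\omega(i-1-\ell_{t'}).$$
This quantity is nonnegative and nonincreasing in $t'$. Since $\Lambda\|x_t-\hat x_t\|\le1/(8N)$, it follows that
$$\langle g_t,x_t\rangle\ge-\frac18,\qquad\langle g_{t'},x_t\rangle\le\langle g_t,x_t\rangle+\frac1{4N}\quad\text{for }t'>t.$$
Thus every piece with $t'>t$ is strictly inactive at $x_t$.

In the auxiliary run of Step 4, compute the feedback from the pieces $t'\le t$ only. This feedback depends only on $x_t$ and on levels up to $\ell_t$, so the probability estimate is unchanged. On the event that all queries and decisions are blind, property (a) and the preceding paragraph show that the two runs coincide.

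On this event, $\phi_t(x_t)\ge-1/8$. Meanwhile, (12) gives $\phi_t(u_t)\le-1$: pieces in $[t^-,t^+]$ have inner product $-1$ with $u_t$, and all other pieces have a nonpositive inner product and an offset below $-1$. As in Step 5, some fixed instance has expected regret at least $T/16$.

Finally, use the set $\mathcal K/5$ and the losses $f_t(x)=\varepsilon\phi_t(5x)$, where $\varepsilon=c\,\Phi(Q')/T$. For a small absolute constant $c$, equation (9) shows that these losses are $1$-Lipschitz. Moreover,
$$V_T\le\frac{\varepsilon T}N\le\frac{c\,Q'\Phi(Q')}T\le V.$$
Hence $\mathcal R_{\rm ns}\gtrsim\Phi(Q')$. ∎
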